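\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Extreme eigenvalues of the ADRT at a fixed frequency]{Extreme eigenvalues
of the approximate discrete Radon transform at a fixed offset frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

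\begin{document}
\begin{abstract}
At each offset frequency $\omega$, one quadrant of the approximate discrete
Radon transform acts as an $N\times N$ matrix, $N=2^n$.  Rim's oblique inverses
rest on bounds for the spectrum of its Gram matrix $M_\omega$.  We prove that
for fixed $\omega\in(0,2\pi)$ the extreme eigenvalues of $M_\omega$ are
$N^{1+o(1)}$ and $N^{-o(1)}(2\sin^2\frac\omega2)^n$, unless $e^{\ii\omega}$ is a
root of unity of odd order, in which case both laws fail by a power of $N$.  The
proof applies Shmerkin's inverse theorem to spectral projectors.  At the
exceptional frequency $2\pi/3$ the matrix contains Baxter's $Q$-matrix of the
six-vertex model, and we show that the extreme eigenvalues are $(9/4)^n$ and
$(9/8)^n$ within explicit constant factors.  It follows that the upper bound
$2N(1+\log N)/|\omega|$, which Rim left open, is false on the frequency grid for
every $n\ge35$, although up to a factor $N^\varepsilon$ it holds at all but
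$o(N)$ of the $2N$ grid frequencies.
\end{abstract}
\maketitle

\section{Introduction}

The approximate discrete Radon transform (ADRT) \cite{Gotz96,Brady98} sums an
$N\times N$ image, $N=2^n$, along dyadic digital lines in four quadrants of
slopes.  A Fourier transform in the offset splits each quadrant into
$N\times N$ matrices $A_\omega$, one for each frequency $\omega$.  Rim
\cite{Rim26} builds left inverses of the ADRT from polynomials in the Gram
matrices $M_\omega=A_\omega^*A_\omega$, and works with two estimates for
$0<\omega\le\pi$ (all logarithms are binary):
\begin{align}
\lmin(M_\omega)&\ge\big(2\sin\tfrac\omega4\big)^{2n},\label{eq:pole}\\
\lmax(M_\omega)&\le 2N(1+\log N)/\omega .\label{eq:open}
\end{align}
The first is \cite[Prop.~3.3]{Rim26}.  The second sets the intervals and degrees
of the polynomial filters.  It was checked on the grid $\omega_k=\pi k/N$ for
$N\le512$, and its proof was left open \cite[\S5.1]{Rim26}.  We ask what the
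best estimates of these two kinds are.

\subsubsection*{Relation to earlier work.}
A single quadrant has an exact inverse \cite{Rim20,LRR}, and
Lemma~\ref{lem:inverse} below writes out its entries.  The deviation of digital
lines from straight ones is studied in \cite{SmirnovKarpenko}.  The only earlier
bounds for $M_\omega$ known to us are those of \cite{Rim26}.  They multiply the
singular values of the levels or sum the moduli of the entries, and it is
observed there that \eqref{eq:open} needs a cancellation which row sums cannot
see.

Our tools come from two other subjects.  At irrational frequencies we adapt to
matrices the scheme by which Shmerkin \cite{Shmerkin19}, following Hochman
\cite{Hochman14}, computes $L^q$ dimensions of self-similar measures: moments
are submultiplicative, an inverse theorem gives flattening, and a separation
property concludes.  An arithmetic alternative similar to ours governs
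projections of the Sierpi\'nski gasket \cite{Kenyon97,Hochman14}, and
submultiplicativity for Fourier matrices restricted by digits is used in
\cite{DyatlovJin17}.  At $\omega=2\pi/3$ we use Baxter's explicit $Q$-matrix and
his functional relation (\cite[eq.~(101)]{Baxter73}, \cite[Ch.~9]{Baxter82}; see
also \cite{RossiWeston}), continuation of the Perron--Frobenius state in the
manner of Yang and Yang \cite{YangYang66}, and the partial fractions of Pronko
and Stroganov \cite{PronkoStroganov99}.  What we need from this second subject
is proved below.

\medskip
Call $\omega\in(0,2\pi)$ \emph{resonant} if $e^{\ii\omega}$ is a root of unity of
odd order.  Our results are the following.
\begin{enumerate}
\item[(i)] At every fixed non-resonant frequency,
$\lmax(M_\omega)=N^{1+o(1)}$ and
$\lmin(M_\omega)=N^{-o(1)}(2\sin^2\frac\omega2)^n$ (Theorem~\ref{thm:main}).  So
at these frequencies the exponent of $N$ in \eqref{eq:open} is correct, and
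\eqref{eq:pole} can be improved by the factor
$N^{-o(1)}(2\cos^2\frac\omega4)^n$ and no further.
\item[(ii)] At every resonant frequency, and these are dense, both laws fail by
a power of $N$ (Theorem~\ref{thm:main}).
\item[(iii)] At $\omega=2\pi/3$ the extreme eigenvalues are $(9/4)^n$ and
$(9/8)^n$ within factors $3^{1/2}$ and $3^{1/4}$, for every $n$
(Theorem~\ref{thm:third}).  This is the frequency at which \cite[\S8]{Rim26}
finds the weakest images of the full ADRT numerically.
\item[(iv)] On the grid, \eqref{eq:open} is false for every $n\ge35$, and for
$n\ge2$ any valid replacement for the factor $2(1+\log N)$ is at least
$N^{0.169}$.  For each $\varepsilon>0$, the laws in (i) hold within a factor
$N^\varepsilon$ at all but $o(N)$ grid frequencies (Corollary~\ref{cor:grid}).
\end{enumerate}

\subsubsection*{Notes on terminology.}
A frequency is \emph{rational} or \emph{irrational} according as $\omega/2\pi$
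is.  In Theorem~\ref{thm:main} the term $o(1)$ refers to $n\to\infty$ with
$\omega$ fixed.  By (ii) it cannot be uniform on any interval, and we obtain no
rate for it.  All results concern one quadrant.  They do not determine the
smallest singular value of the full ADRT.

Section~\ref{sec:prelim} reduces both ends of the spectrum to one norm problem.
Section~\ref{sec:exp} states the main theorem and proves it for rational
frequencies, and Section~\ref{sec:irr} treats irrational ones.
Section~\ref{sec:third} solves the case $2\pi/3$, Section~\ref{sec:grid} passes
to the grid, and Section~\ref{sec:disc} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[m]=\{0,\dots,m-1\}$.  The operator norm is $\|\cdot\|$, the Schatten
norms are $\|\cdot\|_p$, and $\circ$ is the entrywise product.  For a square
matrix $X$ indexed by $t\in[2^m]$ and for $\xi\in\RR/\ZZ$, put
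\[
U_\xi=\diag\big(e^{2\pi\ii\xi t}\big),\qquad X^\xi=U_\xi^*XU_\xi .
\]
We call $X^\xi$ a \emph{twist} of $X$.  If $\Theta(s,t)=\sum_ju_j(s)v_j(t)$ and
$e^{\ii\Theta}$ is taken entrywise, then
\begin{equation}\label{eq:schur}
\|e^{\ii\Theta}\circ X\|\le\exp\Big(\sum_j\|u_j\|_\infty\|v_j\|_\infty\Big)\|X\| .
\end{equation}
This follows by exponentiating the linear map
$X\mapsto\Theta\circ X=\sum_j\diag(u_j)X\diag(v_j)$.

\subsection{The quadrant matrices}
Throughout, $0<\omega<2\pi$, $z=e^{\ii\omega}$ and $\alpha=\omega/2\pi$.  Expand a
slope $s\in[N]$ from its leading bit and a column $t\in[N]$ from its last bit:
\[
s=\sum_{a\in[n]}b_a2^{n-1-a},\qquad t=\sum_{j\in[n]}t_j2^j,\qquad
s^{(j)}:=\Big\lfloor\frac{s}{2^{n-j}}\Big\rfloor=\sum_{a<j}b_a2^{j-1-a}.
\]
By \cite[Lemmas~2.1 and~3.1]{Rim26},
\begin{equation}\label{eq:A}
A_\omega(s,t)=z^{\delta_s(t)},\qquad
\delta_s(t)=\sum_{j\in[n]}t_j\big(s^{(j)}+b_j\big),
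\end{equation}
and the reader may take this as the definition.  We introduce the two matrices
\[
B_n^\pm(s,t):=2^{-n/2}\,z^{\sum_jt_j(s^{(j)}\pm b_j)} .
\]
Their rows and columns are unit vectors.

\begin{lemma}[Both ends are norms]\label{lem:inverse}
\[
\lmax(M_\omega)=N\,\|B_n^+\|^2,\qquad
\lmin(M_\omega)=\big(2\sin^2\tfrac\omega2\big)^n\,\|B_n^-\|^{-2}.
\]
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:A}.  For the second, put
\[
V(t,s)=(z-1)^{-n}\prod_j(-1)^{t_j+b_j}z^{(1-t_j)(1-b_j)-t_js^{(j)}} .
\]
If $\tilde s$ has bits $\tilde b_j$, summation over each $t_j$ gives
\[
(A_\omega V)(\tilde s,s)=\prod_j(-1)^{b_j}\,
\frac{z^{1-b_j}-z^{\tilde s^{(j)}-s^{(j)}+\tilde b_j}}{z-1}.
\]
When $\tilde s^{(j)}=s^{(j)}$, the $j$th factor is $1$ if $\tilde b_j=b_j$ and $0$
otherwise.  Looking at the first bit where $s$ and $\tilde s$ differ, we get
$V=A_\omega^{-1}$.  The $j$th exponent of $z$ in $V$ equals
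$1-t_j-b_j-t_j(s^{(j)}-b_j)$.  So $V$ is $2^{n/2}(z-1)^{-n}(B_n^-)^*$ up to
diagonal unitary factors, and $|z-1|^2=4\sin^2\frac\omega2$.
\end{proof}

\subsection{Splitting the levels}
Fix either sign, drop it from the notation, and put $G_n=B_n^*B_n$.  For
$n=m+m'$ write $s=2^{m'}s'+s''$ and $t=t'+2^mt''$ with $s',t'\in[2^m]$ and
$s'',t''\in[2^{m'}]$.  Since $s^{(m+i)}=2^is'+s''^{(i)}$,
\begin{equation}\label{eq:split}
B_{m+m'}(s,t)=B_m(s',t')\,z^{s't''}\,B_{m'}(s'',t'').
\end{equation}
In matrix form,
\begin{equation}\label{eq:factor}
B_{m+m'}=(\Id\otimes B_{m'})\,F\,(B_m\otimes\Id),\qquad
F=\bigoplus_{s\in[2^m]}U_{s\alpha}.
\end{equation}
As $F$ is unitary, $\|G_n\|$ is submultiplicative.  Also $1\le\|G_n\|\le2^n$,
because $G_n$ has unit diagonal.  By Fekete's lemma,
\begin{equation}\label{eq:g}
g=g_\pm(\omega):=\lim_{n\to\infty}\tfrac1n\log\|G_n\|
=\inf_{n\ge1}\tfrac1n\log\|G_n\|\in[0,1].
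\end{equation}

\section{The exponents at a fixed frequency}\label{sec:exp}

By Lemma~\ref{lem:inverse}, always $\lmax(M_\omega)\ge N$ and
$\lmin(M_\omega)\le(2\sin^2\frac\omega2)^n$.  The main theorem says exactly when
these two bounds have the right exponent.

\begin{theorem}[Resonance alternative]\label{thm:main}
Fix $\omega\in(0,2\pi)$ and let $z=e^{\ii\omega}$.
\begin{enumerate}
\item[(i)] If $z$ is not a root of unity, then as $n\to\infty$
\[
\lmax(M_\omega)=N^{1+o(1)},\qquad
\lmin(M_\omega)=N^{-o(1)}\big(2\sin^2\tfrac\omega2\big)^n .
\]
\item[(ii)] If $z$ has even order $q$, then for all $n$
\[
\lmax(M_\omega)\le qN,\qquad
\lmin(M_\omega)\ge q^{-1}\big(2\sin^2\tfrac\omega2\big)^n .
\]
\item[(iii)] If $z$ has odd order, there is $c=c(\omega)>0$ such that for all $n$
\[
\lmax(M_\omega)\ge N^{1+c},\qquad
\lmin(M_\omega)\le N^{-c}\big(2\sin^2\tfrac\omega2\big)^n .
\]
\end{enumerate}
\end{theorem}

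By Lemma~\ref{lem:inverse} and \eqref{eq:g}, we must show for both signs that
$g=0$ in case (i), that $\|G_n\|\le q$ in case (ii), and that $g>0$ in case
(iii).  Case (i) occupies Section~\ref{sec:irr}.

\begin{proof}[Proof of (ii) and (iii)]
(ii) Let $d=\tilde t-t$ be a nonzero multiple of $q$.  Then $t$ and $\tilde t$
have the same last bit, and \eqref{eq:split} with $m=1$ gives
\[
G_n(t,\tilde t)=\tfrac12\big(1+z^{d/2}\big)\,
G_{n-1}\big(\lfloor t/2\rfloor,\lfloor\tilde t/2\rfloor\big).
\]
Either $z^{d/2}=-1$, or $d/2$ is again a nonzero multiple of $q$.  By induction
$G_n(t,\tilde t)=0$.  Hence the sum of the twists of $G_n$ by $a/q$, $a\in[q]$,
is $q\Id$.  All terms are positive semidefinite, so $G_n\preceq q\Id$.

(iii) Let the order $q$ have $\ell$ binary digits, let $n=\ell r$, and let $v$ be
the constant unit vector.  Then
\[
\|B_nv\|^2=\sum_{s\in[N]}\prod_{j\in[n]}\tfrac14\big|1+z^{s^{(j)}\pm b_j}\big|^2 .
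\]
No factor vanishes, since $-1$ is not a power of $z$.  Keep only those $s$ whose
digits in base $2^\ell$ are all $0$ or $q$.  For them $q$ divides $s^{(j)}$
whenever $\ell$ divides $j$, so the product splits over the digits.  A digit $0$
contributes $1$, and a digit $q$ contributes a fixed $c_0>0$.  Thus
$\|G_n\|\ge(1+c_0)^r$ and $g>0$.
\end{proof}

\section{Irrational frequencies}\label{sec:irr}

The proof is by contradiction.  If $g>0$, the two halves of \eqref{eq:factor}
must amplify the same vectors.  This forces a spectral projector near the top of
$G_m$ to correlate with exponentially many of its twists.  We first show that no
such projector exists.

\subsection{Averages of twists}
Let $m=\ell D$, and write $x\in[2^m]$ in base $2^D$ with digits
$x_0,\dots,x_{\ell-1}$, the leading digit first.  A nonempty set
$\cX\subset[2^m]$ is \emph{uniform with branching} $(R_u)_{u\in[\ell]}$ if each
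prefix $(x_0,\dots,x_{u-1})$ occurring in $\cX$ has exactly $R_u$ continuations
$x_u$.  The \emph{cell} $x$ is the interval $2^{-m}[x,x+1)\subset\RR/\ZZ$.

\begin{lemma}[Uniform averages]\label{lem:tree}
Let $\cX$ be uniform with branching $(R_u)$, let $\xi_*\in\RR/\ZZ$, and for
$x\in\cX$ let $\xi_x-\xi_*$ lie in the cell $x$.  Then
\[
\Big\|\frac1{|\cX|}\sum_{x\in\cX}G_m^{\xi_x}\Big\|
\le e^{4\pi\ell}\prod_{u\in[\ell]}\min\Big\{\|G_D\|,\frac{2^D}{R_u}\Big\}.
\]
\end{lemma}
\begin{proof}
After a unitary conjugation we may take $\xi_*=0$.  The left side is the squared
norm of the matrix with rows $(x,s)$, columns $t$ and entries
$|\cX|^{-1/2}B_m(s,t)e^{2\pi\ii\xi_xt}$.  Let $\mathsf s_u$ be the digits of $s$
in base $2^D$, the leading digit first, and write
$t=\sum_u\mathsf t_u2^{uD}$ in the same base.  Modulo $1$,
\[
\xi_xt\equiv\sum_u\big(x_u+\rho_u(x)\big)\,\mathsf t_u\,2^{-D},\qquad
0\le\rho_u(x)<1 .
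\]
By \eqref{eq:schur}, the terms with $\rho_u$ increase the norm by a factor at
most $e^{2\pi\ell}$.  Without them, by \eqref{eq:split} and
$|\cX|=\prod_uR_u$, the entry is
\[
\prod_{u\in[\ell]}R_u^{-1/2}\,B_D(\mathsf s_u,\mathsf t_u)\,
e^{2\pi\ii x_u\mathsf t_u/2^D}\,z^{s^{(uD)}\mathsf t_u}.
\]
This matrix is a composition of $\ell$ maps, applied in the order
$u=0,\dots,\ell-1$.  The $u$th map replaces the index $\mathsf t_u$ by
$(x_u,\mathsf s_u)$ and is block diagonal in all other indices.  The Gram matrix
of each block is unitarily equivalent to
\[
R_u^{-1}\sum_{y\in Y}U_{y/2^D}^*\,G_D\,U_{y/2^D}
\]
for some $Y\subset[2^D]$ of size $R_u$.  Its norm is at most $\|G_D\|$.  It is
also at most $2^D/R_u$, because the sum over all $y\in[2^D]$ equals $2^D\Id$.
\end{proof}

\subsection{Flattening of spectral projectors}
For $\Sigma\subset\ZZ/2^m\ZZ$ let $E(\Sigma)$ be the number of solutions of
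$x-x'=y-y'$ in $\Sigma$.  We use the following case of Shmerkin's inverse
theorem, in which the exponent is $2$ and both measures are uniform on
$2^{-m}\Sigma$.

\begin{theorem}[{Shmerkin \cite[Thm.~2.1]{Shmerkin19}}]\label{thm:shm}
Given $\varepsilon>0$ and $D_0$, there are an integer $D\ge D_0$ and $\eta>0$
such that the following holds for all large $\ell$ and $m=\ell D$.  If
$\Sigma\subset\ZZ/2^m\ZZ$ is nonempty and $E(\Sigma)\ge2^{-\eta m}|\Sigma|^3$,
then a translate of $\Sigma$ contains a uniform set whose branching satisfies
\[
D|\cS|\ge\log|\Sigma|-\varepsilon m,\qquad
\cS:=\{u\in[\ell]:R_u\ge2^{(1-\varepsilon)D}\}.
\]
\end{theorem}

For a nonzero orthogonal projector $P$ on $\CC^{2^m}$ define
\[
f_P(\xi)=\frac{\tr(PP^\xi)}{\tr P}\in[0,1],\qquad\text{so that}\qquad
\tr(P^\xi P^{\xi'})=f_P(\xi-\xi')\tr P .
\]

\begin{proposition}[Flattening]\label{prop:flat}
Suppose $g>0$ and put $\varepsilon=g^2/12$.  There are $D$ and $\eta_1>0$ such
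that for all large multiples $m$ of $D$ and all nonzero orthogonal projectors
$P$ with $G_m\succeq2^{(g-\varepsilon)m}P$, the set
$\{f_P\ge2^{-\eta_1m}\}$ meets fewer than $2^{gm/2}$ cells.
\end{proposition}
\begin{proof}
Choose $D_0$ so that $e^{4\pi}\le2^{\varepsilon D}$ and
$\|G_D\|\le2^{(g+\varepsilon)D}$ for all $D\ge D_0$.  Take $D$ and $\eta$ from
Theorem~\ref{thm:shm}, and set
\[
J=\lceil2/\eta\rceil,\qquad \eta_1=2^{-J-3}\min\{\varepsilon,\eta\},\qquad
\theta_0=2^{-\eta_1m},\qquad\theta_{i+1}=\theta_i^2/2 .
\]
Then $\theta_J\ge(\theta_0/2)^{2^J}$, so for large $m$
\begin{equation}\label{eq:theta}
\theta_J\ge2^{-\varepsilon m},\qquad\theta_J^2/2\ge2^{-\eta m/2}.
\end{equation}
Let $\Sigma_i$ be the set of cells meeting $\{f_P\ge\theta_i\}$, and suppose
that $|\Sigma_0|\ge2^{gm/2}$.  These sets increase and have at most $2^m$
elements.  Hence $|\Sigma_{i+1}|\le2^{\eta m/2}|\Sigma_i|$ for some $i<J$.

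In each cell $x\in\Sigma_i$ pick $\xi_x$ with $f_P(\xi_x)\ge\theta_i$, and let
$\bar P$ be the mean of the twists $P^{\xi_x}$.  By Cauchy--Schwarz,
\[
\frac1{|\Sigma_i|^2}\sum_{x,x'\in\Sigma_i}f_P(\xi_x-\xi_{x'})
=\frac{\tr\bar P^2}{\tr P}
\ge\Big(\frac{\tr(P\bar P)}{\tr P}\Big)^2\ge\theta_i^2 .
\]
Since $f_P\le1$, at least $\theta_{i+1}|\Sigma_i|^2$ pairs satisfy
$f_P(\xi_x-\xi_{x'})\ge\theta_{i+1}$.  For those pairs,
$x-x'\in\Sigma_{i+1}+\{0,1\}$.  By Cauchy--Schwarz again and \eqref{eq:theta},
\[
E(\Sigma_i)\ge\frac{\theta_{i+1}^2|\Sigma_i|^4}{2|\Sigma_{i+1}|}
\ge2^{-\eta m}|\Sigma_i|^3 .
\]
Theorem~\ref{thm:shm} gives a subset $\Sigma'\subset\Sigma_i$ that is a
translate of a uniform set with $D|\cS|\ge(g/2-\varepsilon)m$.

Apply Lemma~\ref{lem:tree} to it.  The minimum there is at most
$2^{\varepsilon D}$ for $u\in\cS$, and at most $2^{(g+\varepsilon)D}$ otherwise.
Using $g\le1$ in the last step, we get
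\begin{align*}
2^{-\varepsilon m}\le\frac1{|\Sigma'|}\sum_{x\in\Sigma'}f_P(\xi_x)
&\le2^{-(g-\varepsilon)m}\Big\|\frac1{|\Sigma'|}\sum_{x\in\Sigma'}G_m^{\xi_x}\Big\|\\
&\le2^{-(g-\varepsilon)m}\,2^{2\varepsilon m+g(m-D|\cS|)}
\le2^{(4\varepsilon-g^2/2)m}.
\end{align*}
The right side is $2^{-2\varepsilon m}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Let $\alpha$ be irrational and suppose $g>0$.  Take $\varepsilon,D,\eta_1$ from
Proposition~\ref{prop:flat}, and fix an integer $p>1/\varepsilon$.  In
particular $p\ge2$.

\subsubsection*{Moments.}
Put $S_n=\|B_n\|_{2p}^{2p}$, the sum of the $p$th powers of the eigenvalues of
$G_n$.  Then $S_n\ge2^{pgn}$ by \eqref{eq:g}, and $S_n\ge2^n$ because the
eigenvalues have mean $1$.  The Lieb--Thirring inequality \cite{LiebThirring76}
states that $\tr(Y^{1/2}XY^{1/2})^p\le\tr(Y^pX^p)$ for positive semidefinite
$X,Y$.  Apply it to \eqref{eq:factor}, with $Y=B_mB_m^*\otimes\Id$ and
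$X=F^*(\Id\otimes G_{m'})F$.  The matrix $X^p$ is block diagonal and each block
has trace $S_{m'}$, so $S_{m+m'}\le S_mS_{m'}$.  Therefore $\frac1n\log S_n$
converges, and
\begin{equation}\label{eq:sat}
S_{2m}=2^{-o(m)}S_m^2 .
\end{equation}

\subsubsection*{Level sets.}
Let $P_0$ be the spectral projector of $G_m$ for $[0,1]$, and let $P_i$ be the
one for $(2^{i-1},2^i]$, $1\le i\le m$.  Let $P_i'$ be the corresponding
projectors of $B_mB_m^*$, and put $r_i=\tr P_i=\tr P_i'$.  For every $i$,
\begin{equation}\label{eq:level}
2^{pi}r_i\le2^pS_m .
\end{equation}
By \eqref{eq:factor},
\[
B_{2m}=\sum_{i,j}(\Id\otimes B_mP_j)\,K_{ij}\,(P_i'B_m\otimes\Id),\qquad
K_{ij}:=(\Id\otimes P_j)F(P_i'\otimes\Id).
\]
Here $\|B_mP_j\|^2\le2^j$ and $\|P_i'B_m\|^2\le2^i$.  Since $\|K_{ij}\|\le1$, we
also have $\|K_{ij}\|_{2p}^{2p}\le\|K_{ij}\|_4^4$.  The triangle inequality
gives a pair $i,j$, depending on $m$, with
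\begin{equation}\label{eq:pair}
S_{2m}\le(m+1)^{4p}\,2^{p(i+j)}\,\|K_{ij}\|_4^4 .
\end{equation}
The last norm is a sum of nonnegative terms:
\[
\|K_{ij}\|_4^4=\sum_{s,s'}|P_i'(s,s')|^2\tr\big(P_j^{s\alpha}P_j^{s'\alpha}\big)
=r_ir_j\,\theta,\qquad
\theta:=\sum_{|d|<2^m}\mu(d)f_{P_j}(d\alpha).
\]
Here $\mu(d)=r_i^{-1}\sum_s|P_i'(s,s+d)|^2$ is a probability distribution, so
$\theta\le1$.  Comparing \eqref{eq:sat}, \eqref{eq:level} and \eqref{eq:pair},
we find
\[
\theta\ge2^{-o(m)},\qquad
\min\{2^{pi}r_i,\,2^{pj}r_j\}\ge2^{-o(m)}S_m\ge2^{pgm-o(m)} .
\]
As $r_i,r_j\le2^m$ and $1/p<\varepsilon$, both $i-1$ and $j-1$ are at least
$(g-\varepsilon)m$ for large $m$.  In particular $P_j$ satisfies the hypothesis
of Proposition~\ref{prop:flat}.

Next, $P_i'\preceq2^{1-i}B_mB_m^*$, and $B_mB_m^*$ has unit diagonal.  Hence
\[
\mu(d)\le r_i^{-1}\sum_sP_i'(s,s)P_i'(s+d,s+d)\le2^{1-i}\le2^{-(g-\varepsilon)m}.
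\]
The integers $d$ with $f_{P_j}(d\alpha)\ge\theta/2$ carry $\mu$-mass at least
$\theta/2$.  So for large $m$,
\begin{equation}\label{eq:many}
\#\big\{|d|<2^m:\ f_{P_j}(d\alpha)\ge2^{-\eta_1m}\big\}
\ge2^{(g-\varepsilon)m-o(m)} .
\end{equation}

\subsubsection*{Separation.}
Only now is irrationality used.  There are reduced fractions $a/q$ with $q$
arbitrarily large and $|\alpha-a/q|<q^{-2}$.  Let $m$ be the multiple of $D$ with
$2^{m+2}\le q<2^{m+D+2}$.  Distinct $d,d'$ in \eqref{eq:many} satisfy
$|d-d'|<q/2$, so the distance from $d\alpha$ to $d'\alpha$ in $\RR/\ZZ$ is at
least $1/(2q)>2^{-m-D-3}$.  Each cell thus contains at most $2^{D+3}$ of these
points.  Since $g-\varepsilon>g/2$, the set $\{f_{P_j}\ge2^{-\eta_1m}\}$ meets
more than $2^{gm/2}$ cells when $q$ is large.  This contradicts
Proposition~\ref{prop:flat}, so $g=0$.\qed

\section{The frequency $2\pi/3$}\label{sec:third}

\begin{theorem}\label{thm:third}
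For every $n\ge1$,
\[
\Big(\frac94\Big)^n\le\lmax(M_{2\pi/3})\le3^{1/2}\Big(\frac94\Big)^n,\qquad
3^{-1/4}\Big(\frac98\Big)^n\le\lmin(M_{2\pi/3})\le\Big(\frac98\Big)^n .
\]
\end{theorem}

We embed $B_n^\pm$ in a holomorphic family whose norm is controlled on the
boundary of a sector.  Interpolation gives upper bounds for the norm inside, and
an eigenvalue without zeros in the sector shows that they are sharp.

\subsection{A holomorphic family}
In this section $b,t\in\{0,1\}^n$ are bit strings, $|b|=\sum_j|b_j|$, and
$\{b,t\}=\sum_{a,j}\operatorname{sgn}(j-a)\,b_at_j$.  Let $0\le\phi<\pi$,
$\zeta=e^{\ii\phi}$ and $\gamma=\pi-\phi$, with $\zeta^u:=e^{\ii\phi u}$.  On the
sector $|\arg x|\le\gamma$ define
\[
C(x)(b,t):=\zeta^{2\sum_{a<j}b_at_j+\sum_jb_jt_j}\,x^{|b-t|/2}
=\zeta^{\{b,t\}+|b||t|}\,x^{|b-t|/2}.
\]
We use the following parameters for the two signs.
\[
\begin{array}{ccccccc}
\toprule
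&\phi&\gamma&x_*&\vartheta:=\frac{\gamma+\arg x_*}{2\gamma}&\Psi(x)&|\Psi(x_*)|^2\\
\midrule
+&2\pi/3&\pi/3&1&1/2&(1+x^{1/2}+x)/(1+x^{1/2})&9/4\\
-&\pi/3&2\pi/3&e^{-\ii\pi/3}&1/4&(1+\sqrt2\,x^{3/4}+x^{3/2})/(1+x)&8/3\\
\bottomrule
\end{array}
\]
In both rows $\Psi$ has no zero or pole in the closed sector, and
$\Psi(x)\sim x^{1/2}$ at infinity.  The first $\Psi$ also equals
$(1-x^{3/2})/(1-x)$.  On the boundary rays, in both rows,
\begin{equation}\label{eq:Psi}
|\Psi(re^{\pm\ii\gamma})|^2=\frac{1+r^3}{1-r+r^2}=1+r .
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
At $\omega=2\pi/3$ and for either sign,
\[
2^n\|B_n^\pm\|^2=\|C(x_*)\|^2\le3^\vartheta|\Psi(x_*)|^{2n}.
\]
\end{lemma}
\begin{proof}
Put $\tilde b_a=(-1)^ab_a$ and $\tilde t_j=(-1)^jt_j$.  Modulo $3$, the exponent
in $B_n^\pm$ is
$2\sum_{a<j}\tilde b_a\tilde t_j\pm\sum_j\tilde b_j\tilde t_j$.  Adding $1$ to
the odd-numbered coordinates turns $\tilde b,\tilde t$ into bit strings, and
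changes the exponent by a function of the row plus a function of the column.  So
up to permutations and diagonal unitary factors, $2^{n/2}B_n^\pm$ has entries
$z^{2\sum_{a<j}b_at_j\pm\sum_jb_jt_j}$.  For the sign $+$ this is $C(1)$.  For
the sign $-$ its complex conjugate is $z^{\sum_{a\le j}b_at_j}$.  This is
$C(\zeta^{-1})$ up to diagonal unitary factors, because $\zeta^2=z$ and
$|b-t|=|b|+|t|-2\sum_jb_jt_j$.

The matrix $C(x)$ is a composition of $n$ maps.  The $j$th replaces $t_j$ by
$b_j$ and has the blocks
\[
\begin{pmatrix}1&\sqrt x\\ \sqrt x&\zeta\end{pmatrix}
\diag\big(1,\zeta^{2\sum_{a<j}b_a}\big).
\]
For $x=re^{-\ii\gamma}$ each block is $(1+r)^{1/2}$ times a unitary matrix, so
$\|C(x)\|=(1+r)^{n/2}$.  For $x=re^{\ii\gamma}$ use the identity
$C(x)(b,t)=\zeta^{2|b||t|}\,C(\bar x)^*(b,t)$.  Since $\zeta^6=1$, the factor
$\zeta^{2|b||t|}$ depends only on $t$ once $|b|$ is fixed modulo $3$.  Splitting
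the rows into these three classes gives $\|C(x)\|^2\le3(1+r)^n$.  The function
$C/\Psi^n$ is bounded on the sector, so the claim follows from \eqref{eq:Psi}
and the three-lines theorem in the variable $\ln x$.
\end{proof}

\subsection{Baxter's matrix}
Let $n=2m\ge4$, and let $\phi\in[0,\pi)$ be arbitrary.  Put
$\beta_j=b_j-\frac12$ and $\tau_j=t_j-\frac12$.  On strings with $|b|=|t|=m$
define
\[
Q(x)(b,t):=\zeta^{\{\beta,\tau\}}\,x^{|b-t|/2}.
\]
This is a polynomial of degree $m$ in $x$, and it is Hermitian for real $x$.  Up
to diagonal unitary factors it is a submatrix of $C(x)$.  The next lemma is due
to Baxter, and we include a proof in our normalization.

\begin{lemma}[Bethe equations]\label{lem:bethe}
There is a positive unit vector $\psi$, continuous in $\phi$, with
$Q(x)\psi=\chi(x)\psi$ for all $x$.  The polynomial $\chi$ is real and monic of
degree $m$, and $\chi(0)=1$.  At each zero $x$ of $\chi$,
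\begin{equation}\label{eq:bethe}
(1-x/\zeta)^n\chi(\zeta^2x)+(1-\zeta x)^n\chi(x/\zeta^2)=0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The eigenvector.}
Read the sites modulo $n$, and let $b^j$ be $b$ with sites $j$ and $j+1$
exchanged.  Put $(h_jv)(b)=v(b^j)-v(b)\cos\phi$ if $b_j\ne b_{j+1}$, and
$(h_jv)(b)=0$ otherwise.  We claim that
\begin{equation}\label{eq:comm}
(h_jQ-Qh_j)(b,t)=2\ii\sin\phi\,(\beta_{j+1}\tau_{j+1}-\beta_j\tau_j)\,Q(b,t).
\end{equation}
Since $\sum\beta_j=\sum\tau_j=0$, the matrix $Q$ is invariant under a cyclic
shift of the sites, and we may assume $j<n-1$.  An exchange at $j,j+1$ affects
$\{\beta,\tau\}$ only through $\beta_j\tau_{j+1}-\beta_{j+1}\tau_j$.  If only $b$
has unequal entries at these sites, then
$Q(b^j,t)=\zeta^{-4\beta_j\tau_j}Q(b,t)$.  If only $t$ does, then
$Q(b,t^j)=\zeta^{4\beta_j\tau_j}Q(b,t)$.  In both cases the two sides of
\eqref{eq:comm} equal $-4\ii\beta_j\tau_j\sin\phi\;Q(b,t)$.  In the other two
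cases both sides vanish.

Summing over $j$ shows that $Q(x)$ commutes with $H=\sum_jh_j$, a Hamiltonian of
the XXZ spin chain.  The matrix $H$ is real symmetric and irreducible, with
nonnegative off-diagonal entries.  So its top eigenvalue is simple, with a
positive unit eigenvector $\psi$ that is continuous in $\phi$.  It follows that
$Q(x)\psi=\chi(x)\psi$ with $\chi$ a real polynomial.  We have $Q(0)=\Id$.  The
coefficient of $x^m$ in $Q$ is the permutation that flips all bits, and its
eigenvalue on the positive vector $\psi$ must be $1$.

\emph{The equations.}
Let $x\ne0$ and $y=\zeta^{1/2}x^{1/2}$, with a fixed square root of $x$.  Put
$\mathsf a=\zeta/y-y/\zeta$, $\mathsf b=1/y-y$ and $\mathsf c=\zeta-1/\zeta$, so
that $\mathsf a-\zeta^{\pm1}\mathsf b=\mathsf cy^{\pm1}$.  On vectors
$v=(v_+,v_-)$ indexed by $\beta=\pm\frac12$ define
\[
L_{00}v=(\mathsf av_+,\mathsf bv_-),\quad L_{11}v=(\mathsf bv_+,\mathsf av_-),\quad
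L_{01}v=(0,\mathsf cv_+),\quad L_{10}v=(\mathsf cv_-,0).
\]
The matrix $T=\sum_{i\in\{0,1\}^n}\bigotimes_{a\in[n]}L_{i_ai_{a+1}}$, with
$i_n=i_0$, preserves $|b|$.

Fix $t$ with $|t|=m$ and put $\rho_a=\zeta^{2\sum_{j<a}\tau_j}$, so that
$\rho_n=\rho_0=1$.  We have
\[
\{\beta,\tau\}=-\sum_a\beta_a\Big(\tau_a+2\sum_{j<a}\tau_j\Big),\qquad
\frac{|b-t|}2=\frac m2-\sum_a\beta_a\tau_a .
\]
Hence, up to a factor independent of $x$, column $t$ of $Q(x)$ is the
restriction to $|b|=m$ of
\[
x^{m/2}\bigotimes_av_a(y),\qquad v_a(y):=(1,\rho_ay^{2\tau_a}).
\]
At site $a$, multiply the array $(L_{ii'})$ by
$\begin{psmallmatrix}1&0\\-\rho_a&1\end{psmallmatrix}$ on the left and by
$\begin{psmallmatrix}1&0\\\rho_{a+1}&1\end{psmallmatrix}$ on the right.  This
leaves $T$ unchanged.  Since $\rho_{a+1}=\zeta^{2\tau_a}\rho_a$, the new lower
left and diagonal entries act by
\begin{gather*}
(L_{10}+\rho_{a+1}L_{11}-\rho_aL_{00}-\rho_a\rho_{a+1}L_{01})\,v_a(y)=0,\\
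(L_{00}+\rho_{a+1}L_{01})\,v_a(y)=\mathsf a\,v_a(\zeta y),\qquad
(L_{11}-\rho_aL_{01})\,v_a(y)=\mathsf b\,v_a(y/\zeta).
\end{gather*}
Only the two constant sequences $i$ therefore contribute, and
\begin{align*}
TQ(x)&=\mathsf a^n\zeta^{-m}Q(\zeta^2x)+\mathsf b^n\zeta^mQ(x/\zeta^2)\\
&=x^{-m}\big[(1-x/\zeta)^nQ(\zeta^2x)+(1-\zeta x)^nQ(x/\zeta^2)\big].
\end{align*}
Applying this to $\psi$ at a zero of $\chi$ gives \eqref{eq:bethe}.
\end{proof}

\begin{lemma}[Location of the zeros]\label{lem:zeros}
For $0<\phi<\pi$ all zeros of $\chi$ are negative, and for $r\ge0$
\[
|\chi(re^{\pm\ii\gamma})|^2\ge\frac{(1+r)^n}{1+n^2/\sin^2\phi}.
\]
\end{lemma}
\begin{proof}
At $\phi=0$ the vector $\psi$ is constant, and
$\chi(x)=\sum_d\binom md^2x^d$.  This is $(1-x)^m$ times the Legendre polynomial
of degree $m$ at $(1+x)/(1-x)$, so its zeros are simple and negative.  As $\chi$
is real and monic, this property is open in $\phi$.  Let $[0,\phi_*)$ be the
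maximal subinterval of $[0,\pi)$ starting at $0$ on which it holds.

For $0<\phi<\phi_*$ write $\chi(x)=\prod_j(1+x/x_j)$ with
$0<x_1<\dots<x_m$ and $\prod_jx_j=1$.  The coefficients of $x$ and $x^{m-1}$ in
$Q$ have $m^2$ nonzero entries in each row, all of modulus one.  Therefore
\begin{equation}\label{eq:coef}
\sum_jx_j^{-1}\le m^2,\qquad\sum_jx_j\le m^2 .
\end{equation}
Consider the rational function
\[
\Gamma(r):=\frac{(1+r)^n}{\chi(-\zeta r)\,\chi(-r/\zeta)},\qquad
\Gamma(0)=\Gamma(\infty)=1 .
\]
The residue of $\Gamma(r)/r$ at the simple pole $r=\zeta^{\pm1}x_j$ is
\[
-\frac{(1+\zeta^{\pm1}x_j)^n}{x_j\,\chi'(-x_j)\,\chi(-\zeta^{\pm2}x_j)} .
\]
These two residues are complex conjugate, and by \eqref{eq:bethe} they are
opposite.  So
\begin{equation}\label{eq:pf}
\Gamma(r)=1+\sum_j\frac{c_j\,r}{(r-\zeta x_j)(r-x_j/\zeta)},\qquad
c_j=\frac{x_j(1+\zeta x_j)^n}{\zeta\prod_{l\ne j}(1-x_j/x_l)(1-\zeta^2x_j/x_l)},
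\end{equation}
with $c_j$ real.  Each $c_j$ is continuous in $\phi$, never vanishes, and has a
positive limit as $\phi\to0$.  Thus $c_j>0$.  Expanding \eqref{eq:pf} at
$\infty$ and at $0$, and using \eqref{eq:coef}, gives
\begin{equation}\label{eq:sum}
\sum_jc_j=n+2\cos\phi\sum_jx_j\le n^2,\qquad
\sum_j\frac{c_j}{x_j^2}=n+2\cos\phi\sum_j\frac1{x_j}\le n^2 .
\end{equation}

Suppose $\phi_*<\pi$ and let $\phi\uparrow\phi_*$.  By \eqref{eq:coef} the $x_j$
have positive limits, and by \eqref{eq:sum} the $c_j$ stay bounded.  So by
\eqref{eq:pf}, $\Gamma$ has only simple poles at $\phi=\phi_*$.  A multiple zero
of $\chi$ would give a multiple pole, since $1+\zeta x_j\ne0$.  The zeros are
thus simple and negative at $\phi_*$, which contradicts maximality.  Hence
$\phi_*=\pi$.

Finally, $|r-\zeta x_j|\ge\max\{r,x_j\}\sin\phi$ for $r\ge0$.  Use the first sum
in \eqref{eq:sum} for $r\ge1$ and the second for $r\le1$.  This gives
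$\Gamma(r)\le1+n^2/\sin^2\phi$, which is the claim because
$-\zeta^{\mp1}=e^{\pm\ii\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Take either row of parameters and an even $n\ge4$.  By Lemma~\ref{lem:zeros},
$\Psi^n/\chi$ is holomorphic in the sector and continuous on its closure, and it
tends to $1$ at infinity.  By \eqref{eq:Psi} and the same lemma, its squared
modulus on the boundary is at most $1+4n^2/3$.  The maximum principle gives
\[
2^n\|B_n^\pm\|^2=\|C(x_*)\|^2\ge|\chi(x_*)|^2
\ge\frac{|\Psi(x_*)|^{2n}}{1+4n^2/3}.
\]
Thus $2^{1+g_\pm}\ge|\Psi(x_*)|^2$.  Since $g_\pm$ is the infimum in
\eqref{eq:g}, we get, together with Lemma~\ref{lem:interp} and for every $n\ge1$,
\[
|\Psi(x_*)|^{2n}\le2^n\|B_n^\pm\|^2\le3^\vartheta|\Psi(x_*)|^{2n}.
\]
By Lemma~\ref{lem:inverse}, $\lmax=2^n\|B_n^+\|^2$ and
$\lmin=3^n/(2^n\|B_n^-\|^2)$.  Inserting the values $9/4$ and $8/3$ finishes the
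proof.
\end{proof}

\section{Spectral bounds on the frequency grid}\label{sec:grid}

The inverses of \cite{Rim26} use only the frequencies $\omega_k=\pi k/N$,
$k\in[2N]$.  None of them is resonant, but they move with $N$.

\begin{corollary}\label{cor:grid}
\mbox{}
\begin{enumerate}
\item[(i)] If $\omega_k$ is the grid frequency nearest to $2\pi/3$, then
$\lmax(M_{\omega_k})\ge e^{-\pi/6}(9/4)^n$.  Consequently \eqref{eq:open} fails
there for every $n\ge35$.  For $n\ge2$, a bound
$\lmax(M_{\omega_k})\le C_NN/\omega_k$ requires $C_N\ge(9/8)^n>N^{0.169}$.
\item[(ii)] For each $\varepsilon>0$, all but $o(N)$ indices $k\in[2N]$ satisfy
\[
\lmax(M_{\omega_k})\le N^{1+\varepsilon},\qquad
\lmin(M_{\omega_k})\ge N^{-\varepsilon}\big(2\sin^2\tfrac{\omega_k}2\big)^n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Here $|\omega_k-2\pi/3|=\pi/(3N)$.  Up to a function of $s$ plus a function
of $t$,
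\[
\delta_s(t)=\sum_j\big(t_j-\tfrac12\big)\big(s^{(j)}+b_j-2^{j-1}\big),
\]
and $0\le s^{(j)}+b_j\le2^j$.  Since $\sum_j2^{j-2}<N/4$, \eqref{eq:schur} gives
$\|A_{2\pi/3}\|\le e^{\pi/12}\|A_{\omega_k}\|$, and Theorem~\ref{thm:third} gives
the first claim.  It follows that $C_N\ge e^{-\pi/6}\omega_k(9/8)^n$.  The
factor $e^{-\pi/6}\omega_k$ exceeds $1$ for $n\ge2$, and exceeds $1.23$ for
$n\ge35$.  Finally $(9/8)^{35}>61$, so $1.23\,(9/8)^n>2(1+n)$ holds at $n=35$,
and then for all larger $n$ by induction.

(ii) Let $\Omega_D$ be the open set of $\omega\in(0,2\pi)$ at which
$\|B_D^\pm\|^2<2^{\varepsilon D/2}$ for both signs.  By
Theorem~\ref{thm:main}(i), its measure tends to $2\pi$ as $D\to\infty$.  On
$\Omega_D$, submultiplicativity gives
$\|B_n^\pm\|^2\le2^{D+\varepsilon n/2}\le N^\varepsilon$ for
$n\ge2D/\varepsilon$.  As $n\to\infty$, the proportion of grid points in
$\Omega_D$ has lower limit at least $|\Omega_D|/2\pi$.  Let $D\to\infty$ and use
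Lemma~\ref{lem:inverse}.
\end{proof}

\begin{remark}[Comparison with the measurements]
For $N=16,\dots,512$, the best constants $C_N$ over the whole grid are measured
in \cite[\S3.2]{Rim26} as $5.8$, $6.1$, $7.0$, $8.1$, $9.2$, $10.6$, and are
fitted there by $1.2\log N$.  The upper bound of Theorem~\ref{thm:third}
corresponds to $\frac{2\pi}{\sqrt3}(9/8)^n$, with values $5.8$, $6.5$, $7.4$,
$8.3$, $9.3$, $10.5$.  This suggests that the data already show the power law.
No proof above relies on these numbers.
\end{remark}

\section{Discussion}\label{sec:disc}

At a fixed non-resonant frequency, the condition number of $A_\omega$ is
$N^{o(1)}(\sin\frac\omega2)^{-n}$.  Among such frequencies in $(0,\pi]$, the
smallest singular value changes from polynomial decay to polynomial growth at
$\pi/2$, whereas \eqref{eq:pole} guarantees growth only beyond $2\pi/3$.  The
near equality in \eqref{eq:pole} reported in \cite{Rim26} concerns $\omega\to0$
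with $n$ fixed, so the two limits behave differently.  At $2\pi/3$ the floor $1$
given by \eqref{eq:pole} improves to the order $(9/8)^n$, and no argument that
bounds $M_{2\pi/3}$ below by a multiple of the identity can do better.

For the oblique inverses, Corollary~\ref{cor:grid}(i) means that for large $N$
the explicit intervals violate the hypothesis under which
\cite[Thm.~5.2]{Rim26} guarantees accurate filters and an invertible frame
operator.  The certified intervals of that paper are not affected.

Three questions remain open.  We do not know whether $2\pi/3$ is the strongest
resonance, that is, whether $g_+(\omega)\le\log\frac98$ for all
$\omega\in(0,2\pi)$.  We do not know whether the factor $N^{o(1)}$ in
Theorem~\ref{thm:main}(i) is at most a power of $\log N$ for almost every
$\omega$.  Finally, the bound $o(N)$ in Corollary~\ref{cor:grid}(ii) is too weak
to show that the filter degrees, when built on the true eigenvalues, sum to
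$N^{1+o(1)}$.

\end{document}
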